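# Measuring the noise in a "knowledge network": a percolation criterion for every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Barré's noisy knowledge network, each link of a graph reports whether two agents share a binary opinion, and is wrong with probability $p$. We ask on which graphs $p$ can be measured from a single set of reports. Let $L(\lambda)$ be the mean number of independent loops left when each link is kept with probability $\lambda$. For $0<p<1/2$ and $\lambda<(1-2p)^2$, we prove that the relative entropy of the reports with respect to pure noise is at least $cL(\lambda)$ on every finite graph, with $c>0$ depending only on $p$ and $\lambda$. This is a converse to the known upper bound $L((1-2p)^2)\log 2$. We deduce that the best accuracy achievable for all $p\le p_0<1/2$, with no limit on computation, lies up to constants between $(1+L(\lambda_+))^{-1/2}$ and $(1+L(\lambda_-))^{-1/2}$, for any $\lambda_-<(1-2p_0)^2<\lambda_+$. We end with examples, including a network whose mean ground state energy does not determine $p$.

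*Keywords*: Information networks; Spin glasses; Percolation; Parameter estimation.

## 1. Introduction

In [1], Barré studied the following noisy version of the knowledge networks of Maslov and Zhang [2]. Each of $N$ agents holds a hidden opinion $\pm1$. Each link of a given graph reports whether its two ends agree, and the reports are wrong independently with probability $p$. The model is now also known as the censored block model, or $\mathbb Z_2$ synchronization. The most probable opinions are ground states of a spin glass, and are defined without reference to $p$. To judge their reliability one does need $p$. It is proposed in [1] to compute the ground state energy as a function of $p$ on the network at hand and, when this curve is not flat, to read $p$ from the energy of the data.

This proposal raises a prior question: on which networks can $p$ be measured at all, by any method, and how accurately? On a tree the reports are fair coins whatever $p$ is, and on a lattice one can count frustrated plaquettes. In between lie all the networks whose loops are long and overlap irregularly. We show that one criterion covers them all. The noise can be measured if many loops survive bond percolation with parameter slightly below $(1-2p)^2$, and it cannot if only boundedly many survive slightly above that value.

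The parameter $(1-2p)^2$ is familiar. It gives the reconstruction threshold on trees [3]. On sparse random graphs it gives the threshold for detecting the signal and for estimating the parameters by counting cycles; see [4] for the block model and [5] for labelled links. On general graphs, the comparisons with percolation at this parameter that we know of go in one direction only. Polyanskiy and Wu [6] and Abbe and Boix-Adserà [7] bound correlations by connection probabilities, and Samorodnitsky's inequality [8] bounds the relative entropy by the number of loops. The bound on correlations is not expected to be sharp: on the square lattice it excludes retrieval for $p>0.147$, while the numerical threshold is near $0.109$ [9]. Our main result is that the entropy bound has the right parameter on every graph, with no assumption on degrees, girth, expansion or randomness.

The proof uses weighted sums of products of couplings along paths, as in [3] and [10]. Their variance is governed by intersections of paths [11], and we take the weights from percolation, as Lyons did on trees [12]. The new step is to show that an arbitrary graph can be made tree-like enough for this method by removing vertices, each of which accounts for a fixed amount of relative entropy.

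Section 2 defines the model and states the results. Section 3 proves the percolation bound, section 4 applies it to the estimation of $p$, and section 5 treats examples.

## 2. The model

Let $G=(V,E)$ be a finite simple graph with $N$ vertices. The opinions $s_i$ are independent fair signs. On a link $e=ij$ we observe
$$J_e=s_is_j\xi_e ,$$
where the $\xi_e$ are independent signs with mean $\theta=1-2p$, independent of the opinions. Write $P_\theta$ for the law of $J$, $U$ for the uniform law on $\{\pm1\}^E$, and $\langle\cdot\rangle$ for the posterior mean given $J$. The density of $P_\theta$ with respect to $U$ is
$$f_\theta(J)=2^{-N}\sum_s\prod_{ij\in E}(1+\theta J_{ij}s_is_j).$$
Our main object is the relative entropy
$$D_G(\theta)=\mathrm{KL}(P_\theta\|U)=\mathbb E\log f_\theta(J).$$
Up to explicit terms, it is the quenched free energy on the Nishimori line, or minus the entropy of the frustrations [13].

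Let $\omega\subset E$ contain each link independently with probability $\lambda$. The mean number of independent loops is
$$L_G(\lambda)=\mathbb E\big[\,|\omega|-N+\text{number of components of }(V,\omega)\big].$$

**Theorem 1.** *Let $0<\theta<1$ and $0<\lambda<\theta^2$. There is $c=c(\lambda,\theta)>0$ such that, for every finite graph $G$,*
$$c\,L_G(\lambda)\le D_G(\theta)\le L_G(\theta^2)\log 2 .$$

The upper bound is a case of [8]. The lower bound is the new statement.

Fix $0<\varepsilon<1/4$. Let $\delta_G(p_0)$ be the infimum of the $\delta$ for which some estimator $\hat p(J)$ satisfies
$$\mathbb P(|\hat p-p|>\delta)\le\varepsilon\qquad\text{for every }p\in[0,p_0].$$
The estimator may be randomized and may depend on $G$.

**Theorem 2.** *Let $0<p_0<1/2$ and $0<\lambda_-<(1-2p_0)^2<\lambda_+\le1$. There are $c,C>0$, depending only on these numbers and on $\varepsilon$, such that for every finite graph $G$,*
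$$\frac{c}{\sqrt{1+L_G(\lambda_+)}}\le\delta_G(p_0)\le\frac{C}{\sqrt{1+L_G(\lambda_-)}} .$$

## 3. The percolation bound

### 3.1. Gauge invariance and elementary facts

A function of $J$ is *gauge invariant* if it is unchanged by the maps $J_{ij}\mapsto\sigma_i\sigma_jJ_{ij}$, $\sigma\in\{\pm1\}^V$. As in [1], such a function may be evaluated at $\xi$ instead of $J$. The density $f_\theta$ is an example.

The following facts hold also for graphs with multiple links and self-loops. Put
$$\varphi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]\ge x^2/2 .$$

**(a)** For $e=ij$, let $a_e$ be the posterior mean of $s_is_j$ in $G-e$. The density on $G$ is the density on $G-e$ times $1+\theta J_ea_e$. Hence
$$D_G-D_{G-e}=\mathbb E\,\varphi(\theta a_e)\ge\tfrac12\theta^2\,\mathbb E a_e^2 .\tag{1}$$
For percolation,
$$L_G-L_{G-e}=\lambda\,\mathbb P(i\leftrightarrow j\text{ in }\omega\setminus\{e\}).\tag{2}$$

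**(b)** For a set $X$ of links, $D_G-D_{G-X}$ is the relative entropy of $P_\theta$ with respect to the law in which the couplings on $X$ are replaced by fair coins. By data processing, it can only decrease when $G$ is replaced by a subgraph. In particular $D_G\le\sum_e(D_G-D_{G-e})$.

**(c)** The coupling on a bridge is a fair coin independent of the others, because flipping it is a gauge transformation. Bridges do not contribute to $D$.

**(d)** Let $G/R$ be obtained by merging a set $R$ of vertices. The entropy of $J$ on $G/R$ equals the conditional entropy of $J$ on $G$ given $(s_i)_{i\in R}$. Merging vertices cannot lower the number of independent loops. Therefore
$$D_{G/R}\le D_G+|R|\log2,\qquad L_{G/R}\ge L_G .$$

**(e)** Let $Q,Q'$ be laws on $\{\pm1\}^E$. Obtain $\tilde Q,\tilde Q'$ by multiplying the coordinates by independent signs of mean $\rho$. Then
$$\mathrm{KL}(\tilde Q\|\tilde Q')\le\mathbb E\,\mathrm{KL}(Q|_\omega\|Q'|_\omega),\tag{3}$$
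where $\omega$ is percolation with parameter $\rho^2$ [14]. Indeed, on one bit the noise multiplies relative entropy by at most $\rho^2$, and erasure with probability $1-\rho^2$ multiplies it by exactly $\rho^2$. By the chain rule, one may replace noise by erasure one coordinate at a time.

Taking $Q=P_1$, $Q'=U$ and $\rho=\theta$ in (3) gives the upper bound of Theorem 1. We turn to the lower bound.

### 3.2. Thin networks

We fix constants, all depending only on $\lambda$ and $\theta$. First choose
$$\lambda<\mu<\nu<\theta^2,\qquad \theta^{-2}<z_0<z<\nu^{-1},\qquad \kappa=(\mu-\lambda)/2 .$$
Choose an integer $K\ge2$ with $\zeta:=(\mu/\nu)(\kappa\mu)^{-1/K}<1$, and put $K_1=2K+2$. Choose $A$ so that
$$\Lambda(k):=A\,\nu^{-k}(k+1)^{-3}\ge1\qquad\text{for all }k\ge0 .$$
Finally take an integer $h\ge1$ so large that
$$\sum_{t,j\ge0,\ t+j>h}K_1^2Az\,\frac{(t+1)(\nu z)^t}{(j+1)^{2}}\le\frac12,\qquad A\sum_{\ell>2h}\ell^2\zeta^\ell\le\kappa,\qquad \nu(1+1/h)^3\le\theta^2 .\tag{4}$$

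Paths are self-avoiding, and $|\pi|$ is the number of links of $\pi$.

- A path $\pi=(\pi_0,\pi_1,\dots)$ is *taut* if $|i-j|\le K\,\mathrm{dist}(\pi_i,\pi_j)$ for all $i,j$.
- A path is *slim* if, for every $r\ge0$, every ball of radius $r$ contains at most $K_1(r+1)$ of its vertices.
- A graph is *thin* if it has no cycle of length at most $2h$ and if, in each of its subgraphs, any two vertices are joined by at most $\Lambda(k)$ slim paths of length $k$, for every $k$. Slimness refers here to the metric of the subgraph.

A taut path has at most $2Kr+1$ vertices in a ball of radius $r$, so it is slim. Subpaths of slim paths are slim, and subgraphs of thin graphs are thin.

Let $\sigma$ be a path that starts and ends on a path $\pi$. Its visits to the vertices of $\pi$ cut it into pieces, which we call *hops*. Let $m(\sigma)$ be their number. Each link shared by $\sigma$ and $\pi$ is a hop.

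**Lemma 1.** *Let $1\le k\le\infty$. Suppose that a graph has no cycle of length at most $2h$, and that any two vertices are joined by at most $\Lambda(j)$ slim paths of length $j$, for all $j<k$. Let $\pi$ be a slim path and $x$ a vertex of $\pi$. Then*
$$\sum_\sigma\nu^{|\sigma|}z^{m(\sigma)}\le b:=\frac{2K_1}{(1-\nu z)^2},$$
*where the sum is over slim paths of length less than $k$ from $x$ to a vertex of $\pi$, including the trivial path.*

*Proof.* Call $\nu^{|\sigma|}z^{m(\sigma)}$ the weight of $\sigma$. It is multiplicative when $\sigma$ is cut at a vertex of $\pi$. Fix a starting vertex on $\pi$.

A path of length $t\le h$ is determined by its endpoint. So at most $K_1(t+1)$ of them end on $\pi$, each with weight at most $(\nu z)^t$. Their total weight, over all $t\le h$, is at most $b/2$.

A hop of length $j$ has at most $K_1(j+1)$ possible endpoints. For $j<k$, the slim hops of length $j$ thus have total weight at most
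$$K_1(j+1)\Lambda(j)\nu^jz=K_1Az(j+1)^{-2}.$$

If $|\sigma|>h$, cut off the part of $\sigma$ up to its last visit to $\pi$ at a time $t\le h$, together with the next hop. This hop has a length $j$ with $t+j>h$. By (4), the possible initial parts have total weight at most $1/2$. Repeating the cut bounds the sum by $\sum_{n\ge0}2^{-n}b/2=b$. ∎

### 3.3. Correlations on a thin network

An open path in percolation need not be slim. The next lemma straightens it, at the price of raising $\lambda$ to $\mu$.

**Lemma 2.** *Let $H$ be thin, $x$ a vertex and $B$ a nonempty set of vertices. Let $\mathcal C$ be the event that $x$ is connected to $B$ in percolation with parameter $\lambda$. On $\mathcal C$ one can define a taut path $\hat\pi(\omega)$ from $x$ to $B$, not necessarily open, such that for every set $F$ of links*
$$\mathbb P(\mathcal C,\ F\subset\hat\pi)\le\mu^{|F|}.$$

*Proof.* All choices below are made by fixed rules. Start from an open path from $x$ to $B$.

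If the current path $\pi$ is not taut, choose $i<j$ with $j-i>K\,\mathrm{dist}(\pi_i,\pi_j)$ and $j-i$ minimal. Let $\alpha$ be the arc of $\pi$ between these vertices, and $g$ a geodesic of $H$ between them. Replace $\alpha$ by $g$ and erase loops. The new path $\pi^+$ is shorter, and its links lie in $(\pi\setminus\alpha)\cup g$. The process stops at a taut path $\hat\pi$.

Consider one step. If $g$ passed through an inner vertex of $\alpha$, minimality would give $j-i\le K|g|$. So $\Gamma=\alpha\cup g$ is a cycle. Its length $\ell$ exceeds $2h$, and $|g|\le\ell/K$. The arc $\alpha$ without its last vertex is taut, so a ball of radius $r$ contains at most $(2Kr+1)+(2r+1)$ vertices of $\Gamma$. Removing any link from $\Gamma$ therefore leaves a slim path. Call a pair $(\Gamma,g)$ *admissible* if $g$ is an arc of the cycle $\Gamma$ and these properties hold. A given link belongs to $g$ for at most $\ell^2\Lambda(\ell-1)\le A\ell^2\nu^{-\ell}$ admissible pairs of length $\ell$.

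Suppose $F\subset\hat\pi$. We run the process backwards and record it as a forest whose nodes are labelled by links. At each stage the *active* nodes are labelled by distinct links of the current path. Initially there is one active root for each link of $F$. To undo a step from $\pi$ to $\pi^+$:

- If no active node lies in $g$, do nothing.
- Otherwise, declare one of the active nodes in $g$ *internal*, mark it with $(\Gamma,g)$, and give it one active child for each link of $\alpha$. Declare the other active nodes in $g$ *discarded leaves*.

The old nodes that stay active lie in $\pi\setminus\alpha$. So the active nodes are now distinct links of $\pi$, as required. At the end, the active nodes are distinct links of the original open path. Call them *open leaves*.

Give weight $\lambda$ to an open leaf, $\kappa$ to a discarded leaf and $\kappa^{-|g|}$ to an internal node. The weight of a forest is the product over its nodes. In a forest that can arise, the number of discarded leaves is at most the sum of the $|g|$. Its weight is therefore at least the probability that all its open leaves are open.

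It remains to sum the weights of all finite trees with a given root and admissible marks. By induction on the height, this sum is at most $\mu$. Indeed the induction step bounds it by
$$\lambda+\kappa+\sum_{\ell>2h}A\ell^2\nu^{-\ell}\mu^\ell(\kappa\mu)^{-\ell/K}\le\lambda+2\kappa=\mu ,$$
using (4). A union bound over the forests with roots $F$ finishes the proof. ∎

**Lemma 3.** *In the setting of Lemma 2, let $s_B$ be the opinion of the merged vertex in $H/B$. Then, on $H/B$,*
$$\mathbb E\langle s_xs_B\rangle^2\ge\mathbb P(\mathcal C)/b .$$

*Proof.* Write $J_\pi$ for the product of the couplings along $\pi$, and define
$$Y(J)=\mathbb E_\omega\big[1_{\mathcal C}\,\theta^{-|\hat\pi|}J_{\hat\pi}\big].$$
Since $J_{\hat\pi}=s_xs_B\,\xi_{\hat\pi}$, we have $\mathbb E[Ys_xs_B]=\mathbb P(\mathcal C)$. With primes denoting an independent percolation,
$$\mathbb EY^2=\mathbb E\big[1_{\mathcal C}1_{\mathcal C'}\,\theta^{-2|\hat\pi\cap\hat\pi'|}\big],$$
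where $|\hat\pi\cap\hat\pi'|$ counts common links.

Fix $\hat\pi$, and let $\sigma$ be the part of $\hat\pi'$ up to its last vertex on $\hat\pi$. Then $|\hat\pi\cap\hat\pi'|\le m(\sigma)$. By Lemma 2, each value of $\sigma$ has probability at most $\nu^{|\sigma|}$. Lemma 1 with $k=\infty$ gives $\mathbb EY^2\le b\,\mathbb P(\mathcal C)$. Finally, by Cauchy–Schwarz, $\mathbb P(\mathcal C)^2\le\mathbb EY^2\;\mathbb E\langle s_xs_B\rangle^2$. ∎

### 3.4. Networks that are not thin

**Lemma 4.** *There is $c_1=c_1(\lambda,\theta)>0$ such that every graph $G$ that is not thin has a vertex $x$ with $D_G-D_{G-x}\ge c_1$.*

*Proof.* By (b), it is enough to find $x$ in a subgraph. A cycle of length $\ell\le2h$ has $D=\varphi(\theta^\ell)\ge\theta^{4h}/2$, and removing a vertex leaves $D=0$. So assume there is no such cycle, and pass to a subgraph in which the bound on slim paths fails.

Let $k$ be the smallest length at which it fails. Let $x,y$ be joined by a set $\mathcal P$ of more than $\Lambda(k)$ slim paths of length $k$. There are at least two of them, so $k>h$.

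*Step 1: intersections.* Fix $\pi\in\mathcal P$, let $\pi'$ be uniform in $\mathcal P$, and let $m$ be the number of hops of $\pi'$. If $m=1$, the paths share no link. If $m\ge2$, remove a longest hop, whose length $j$ satisfies $k/m\le j<k$. This leaves slim paths $\sigma_1$ from $x$ and $\sigma_2$ from $y$, both ending on $\pi$, with $m=m(\sigma_1)+m(\sigma_2)+1$.

By minimality of $k$, a given pair $(\sigma_1,\sigma_2)$ has probability at most
$$\frac{\Lambda(j)}{\Lambda(k)}\le\nu^{|\sigma_1|+|\sigma_2|}\,m^3 .$$
Put $A_1=\sup_m m^3(z_0/z)^m$. Applying Lemma 1 to $\sigma_1$ and to $\sigma_2$ gives
$$\mathbb E_{\pi'}\,z_0^{|\pi\cap\pi'|}\le b_1:=1+A_1zb^2 .\tag{5}$$

*Step 2: two estimators of $s_xs_y$.* The fraction of paths in $\mathcal P$ starting with a given link is at most $\Lambda(k-1)/\Lambda(k)\le\theta^2$, by (4). We can thus split the links at $x$ into two classes, so that the corresponding sets of paths $\mathcal P_1,\mathcal P_2$ each contain a fraction at least $(1-\theta^2)/2$ of $\mathcal P$. For $i=1,2$, let $Y_i(J)$ be the average of $\theta^{-k}J_\pi$ over $\mathcal P_i$.

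The product $Z=Y_1Y_2$ is gauge invariant. Its mean is an average of $\theta^{-2|\pi\cap\pi'|}$, so $\mathbb EZ\ge1$. Also, $Z$ changes sign when the couplings of the first class are flipped.

*Step 3: integrability.* Write $\xi_e/\theta=1+\sqrt{\theta^{-2}-1}\,\eta_e$, where $\eta_e$ has mean zero and variance one. Let $Y_i'$ be the average over $\mathcal P_i$ of $\prod_{e\in\pi}(1+\sqrt{z_0-1}\,\eta_e)$. By (5),
$$\mathbb E\,Y_i'^2\le b_2:=2b_1/(1-\theta^2).$$
Moreover $Y_i(\xi)=T_\rho Y_i'$, where $T_\rho$ multiplies each monomial of degree $n$ in the $\eta_e$ by $\rho^n$, and $\rho^2=(\theta^{-2}-1)/(z_0-1)<1$.

The general hypercontractivity theorem [15, Chapter 10] states that, on a product of finite spaces whose atoms have probability at least $p$,
$$\|T_\rho Y\|_q\le\|Y\|_2\qquad\text{if }q>2\text{ and }\rho\le(q-1)^{-1/2}p^{1/2-1/q}.$$
The condition holds for $q$ close enough to $2$. Hence $\|Z\|_{q/2}\le b_2$ for a constant $q>2$.

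*Step 4.* It follows that, for a constant $M$, the truncation of $Z$ to $[-M,M]$ has mean at least $1/2$. If the couplings at $x$ are replaced by fair coins, this mean becomes zero by the sign symmetry of step 2. The two laws are thus at total variation distance at least $1/(4M)$. Pinsker's inequality and (b) give $D_G-D_{G-x}\ge1/(8M^2)$. ∎

### 3.5. Proof of Theorem 1

As long as the current graph is not thin, take the vertex $x$ of Lemma 4 and *split* it: replace $x$ by new leaves, one for each of its links. By (c), this has the same effect on $D$ as deleting $x$, so $D$ decreases by at least $c_1$. In particular a leaf is never chosen. The process ends with a thin graph $H$, after splitting a set $R\subset V$ with
$$|R|\le D_G/c_1 .$$

Let $B$ be the set of new leaves, and $G^*=H/B=G/R$ (with $G^*=G$ if $R$ is empty). Build $G^*$ by adding its links one at a time, starting with those that do not meet $B$. At each step the links already present form a thin subgraph of $H$, to which we apply Lemma 3. For a link $ij$ that does not meet $B$, we use the vertex $i$ and the set $\{j\}$. For a link from $i$ to $B$, we use the vertex $i$ and the set $B$.

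In both cases, (1) and (2) show that the increase of $L(\lambda)$ is at most $2b\lambda/\theta^2\le2b$ times the increase of $D(\theta)$. Summing and using (d),
$$L_G(\lambda)\le L_{G^*}(\lambda)\le2b\,D_{G^*}(\theta)\le2b\Big(1+\frac{\log2}{c_1}\Big)D_G(\theta).\qquad∎$$

### 3.6. Discussion

The parameter $\theta^2$ cannot be moved in either bound. A single cycle of length $\ell$ has $L(\lambda)=\lambda^\ell$ and $D(\theta)\sim\theta^{2\ell}/2$ as $\ell\to\infty$.

Both $D$ and $L$ make sense for any binary linear code in place of the cuts of a graph. In that generality, Mrs Gerber's lemma [16] gives a lower bound with $\lambda=1-h_2(p)$, where $h_2$ is the binary entropy. This is strictly smaller than $\theta^2$, and random codes of rate slightly above $1-h_2(p)$ show that it cannot be improved. Theorem 1 therefore expresses a property specific to graphs.

## 4. Estimating $p$

### 4.1. Fluctuations of the free energy

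We use the parameter $t=-\log\theta$, and write $P_t$, $f_t$ and $D(t)$. Let $\mathcal N_\tau$ be the operation that flips each coupling with probability $(1-e^{-\tau})/2$. It takes $P_t$ to $P_{t+\tau}$, and can be performed without knowing $t$.

Differentiating (1) with respect to the noise on each link gives, for $t>0$,
$$S(t):=-D'(t)=\sum_e\mathbb E\big[\theta a_e\operatorname{artanh}(\theta a_e)\big].$$
The function $x\operatorname{artanh}x$ is even and convex. Adding noise lowers $\theta$ and replaces $a_e$ by a conditional expectation, so $S$ is nonincreasing. Since $\varphi(x)\le x\operatorname{artanh}x$, fact (b) gives $S\ge D$.

Flipping $\xi_e$ changes $\log f_t(\xi)$ by $\pm2\operatorname{artanh}(\theta a_e)$. The Efron–Stein inequality then yields
$$\operatorname{Var}_t(\log f_t)\le(1-\theta^2)\sum_e\mathbb E\operatorname{artanh}^2(\theta a_e)\le S(t).\tag{6}$$

This already settles the detection problem.

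**Corollary 1.** *Fix $0<\theta<1$ and any sequence of finite graphs. If $L_G(\lambda)\to\infty$ for some $\lambda<\theta^2$, then $P_\theta$ can be distinguished from pure noise with vanishing error probabilities. If $L_G(\theta^2)$ stays bounded, it cannot.*

*Proof.* In the second case the relative entropy is bounded. In the first, Theorem 1 gives $D(t+w)\to\infty$ for some fixed $w>0$. For large enough graphs there is $u\in[t,t+w]$ with $S(u)\le D(u)^{3/2}$, since otherwise $D^{-1/2}$ would increase by at least $w/2$ on this interval. Apply $\mathcal N_{u-t}$ and test whether $\log f_u\ge D(u)/2$. By (6) and Markov's inequality, the two error probabilities are at most $4D(u)^{-1/2}$ and $e^{-D(u)/2}$. ∎

### 4.2. The estimator

We keep the idea of [1], with two changes. The ground state energy is replaced by a free energy, whose mean is monotone. A known random amount of noise is also added first, to avoid the places where the curve bends sharply.

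Let $t_0=-\log(1-2p_0)$. Choose $w>0$ so that $T=t_0+3w$ satisfies $\lambda_-<e^{-2T}$, and define
$$\Phi=\int_0^Tf_u\,du .$$
The estimator is the following.

- Draw $\tau$ uniformly in $[w,2w]$ and apply $\mathcal N_\tau$ to the data, obtaining $J'$.
- Let $\hat u\in[0,T]$ minimize $|D(\hat u)-\log\Phi(J')|$.
- Return the value of $p$ that corresponds to $\hat t=\max(\hat u-\tau,0)$.

By Theorem 1, $S_0:=S(T)\ge D(T)\ge c\,L_G(\lambda_-)$. The upper bound of Theorem 2 is trivial when $L_G(\lambda_-)$ is bounded, so we may assume that $S_0$ exceeds any given constant.

**Lemma 5.** *If $S_0$ is large enough in terms of $w$, then for $u\in[w,T-w]$ and $M\ge1$,*
$$P_u\Big(|\log\Phi-D(u)|>2M\sqrt{S(u)}\Big)\le M^{-2}+\frac{T+4}{S(u)} .$$

*Proof.* Write $f=f_u$ and $S=S(u)$. Markov's inequality gives $P_u(\Phi>Sf)\le T/S$.

For the other direction, let $J^e$ be $J$ with the coupling $e$ flipped. The Fourier expansion on the cube gives, for any function $\psi$,
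$$\mathbb E_U[\psi\,\mathcal N_\tau\psi]\ge\mathbb E_U\psi^2-\frac\tau4\sum_e\mathbb E_U\big(\psi(J^e)-\psi(J)\big)^2 .$$
For $\psi=\sqrt f$, fact (a) and the inequality $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ bound the last sum by $2S$.

Let $\bar f$ be the average of $f_{u+\tau}=\mathcal N_\tau f$ over $0\le\tau\le S^{-2}$. By Jensen's inequality, $\sqrt{\bar f}$ is at least the average of $\mathcal N_\tau\sqrt f$. Hence
$$\mathbb E_U\big(\sqrt f-\sqrt{\bar f}\big)^2\le 1/S,\qquad\text{and so}\qquad P_u(\bar f<f/4)\le4/S .$$
Since $\Phi\ge S^{-2}\bar f$, we obtain $|\log\Phi-\log f|\le\log(4S^2)\le\sqrt S$ outside an event of probability $(T+4)/S$. Chebyshev's inequality and (6) finish the proof. ∎

*Proof of the upper bound of Theorem 2.* Given $\tau$, the law of $J'$ is $P_u$ with $u=t+\tau\in[w,T-w]$. Put $M=2/\sqrt\varepsilon$ and $r_u=4M/\sqrt{S(u)}$, which is at most $w$ for large $S_0$. Call $u$ *regular* if $S(u+r_u)\ge S(u)/2$.

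For regular $u$, both $D(u-r_u)-D(u)$ and $D(u)-D(u+r_u)$ are at least $2M\sqrt{S(u)}$. Outside the event of Lemma 5, it follows that
$$|\hat u-u|\le r_u\le4M/\sqrt{S_0}.$$

For $n\ge0$, the set where $2^nS_0\le S<2^{n+1}S_0$ is an interval. Its irregular points lie within $4M(2^nS_0)^{-1/2}$ of its right end. So the irregular points have total measure at most $14M/\sqrt{S_0}$. As $u$ is uniform on an interval of length $w$,
$$\mathbb P\Big(|\hat t-t|>\frac{4M}{\sqrt{S_0}}\Big)\le\frac\varepsilon4+\frac{T+4}{S_0}+\frac{14M}{w\sqrt{S_0}}\le\varepsilon$$
for large $S_0$. Finally $|\hat p-p|\le|\hat t-t|/2$. ∎

### 4.3. The lower bound

Let $\theta_0=1-2p_0$ and choose $\rho>0$ with $\theta_0^2<\rho^2<\lambda_+$. For small $\delta$, compare $p_0$ with $p=p_0-3\delta$. The laws $P_\theta$ and $P_{\theta_0}$ arise from $P_{\theta/\rho}$ and $P_{\theta_0/\rho}$ by a noise of mean $\rho$, so (3) applies.

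By (c), only the links of $\omega$ that lie on a cycle of $\omega$ contribute to the right side of (3). Their relative entropy is at most that of their noise variables. This is at most $C\delta^2$ per link, because $\theta/\rho$ and $\theta_0/\rho$ stay away from $1$.

The derivative $L_G'(\lambda)=\sum_{e=ij}\mathbb P(i\leftrightarrow j\text{ in }\omega\setminus\{e\})$ is nondecreasing in $\lambda$. The mean number of links on cycles is therefore
$$\rho^2L_G'(\rho^2)\le\frac{L_G(\lambda_+)}{\lambda_+-\rho^2}.$$
For $\delta=c(1+L_G(\lambda_+))^{-1/2}$ with $c$ small, we get $\mathrm{KL}(P_\theta\|P_{\theta_0})\le1/8$, so the total variation distance is at most $1/4$. An estimator with accuracy $\delta$ at both $p$ and $p_0$ would force this distance to be at least $1-2\varepsilon>1/2$. This completes the proof of Theorem 2. ∎

## 5. Examples

### 5.1. The Poissonian graph

The constants above do not depend on the graph, so the theorems apply to each realization of a random network. Take the Erdős–Rényi graph of fixed mean degree $\gamma$, as in [1]. Percolation turns it into one of mean degree $\gamma\lambda$. The number of independent loops then has bounded mean if $\gamma\lambda<1$, and is of order $N$ with high probability if $\gamma\lambda>1$.

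If $\gamma(1-2p_0)^2<1$, the accuracy $\delta_G(p_0)$ therefore stays away from zero in probability. If $\gamma(1-2p_0)^2>1$, it is of exact order $N^{-1/2}$ with high probability. This recovers the known threshold, and gives the optimal rate everywhere above it.

### 5.2. Networks on which the opinions can be retrieved

On a star, the opinions can be partly retrieved although $p$ cannot be measured. With bounded degrees this never happens.

**Corollary 2.** *Let $0<p_0<1/2$, and let $G$ have maximum degree at most $\Delta$. Suppose that, at noise $p_0$,*
$$N^{-2}\sum_{u,v}\mathbb E\langle s_us_v\rangle^2\ge q>0 .$$
*Then $\delta_G(p_0)\le CN^{-1/2}$, where $C$ depends only on $\Delta,q,p_0,\varepsilon$.*

*Proof.* Let $\lambda=(1-2p_0)^2$. The bound of [6, 7] states that $\mathbb E\langle s_us_v\rangle^2\le\mathbb P(u\leftrightarrow v)$ in percolation with parameter $\lambda$. So some $u$ has $\sum_v\mathbb P(u\leftrightarrow v)\ge qN$. We use a local modification in the manner of Burton and Keane [17].

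From the cluster of $u$, repeatedly delete the vertices of degree one other than $u$. Mark $u$ and the vertices that are left with degree at least three. Counting degrees shows that the mean number of marks is at most $2L_G(\lambda)+1$.

Choose $n$ with $2\lambda^n\le q/2$. For a vertex $v$, let $\omega_v$ be $\omega$ with all links inside the ball of radius $n$ around $v$ opened. It is independent of the states of these links in $\omega$. If this ball contains no mark of $\omega_v$, then a path from $v$ to $u$ in $\omega_v$ has at most two possibilities for its first $n$ links. The conditional probability that $u\leftrightarrow v$ in $\omega$ is then at most $2\lambda^n$.

The law of $\omega_v$ has a density with respect to that of $\omega$ bounded in terms of $\Delta,n,\lambda$. Each mark lies in boundedly many balls. Summing over $v$,
$$qN\le\tfrac12qN+C'\big(2L_G(\lambda)+1\big).$$
Thus $L_G(\lambda)\ge cN$ for large $N$. Since $L_G'\le\Delta N$, we have $L_G(\lambda_-)\ge cN/2$ for a constant $\lambda_-<\lambda$, and Theorem 2 applies. ∎

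### 5.3. The ground state energy

Let $e_{GS}(p)$ be the mean of $\min_s\big(-\sum_{ij\in E}J_{ij}s_is_j\big)$. The procedure of [1] requires this curve to be invertible. A curve that is not flat can still fail to be invertible.

**Proposition.** *For any $0<p_1<p_2\le1/2$ there is a graph with $e_{GS}(0)<e_{GS}(p_2)<e_{GS}(p_1)$.*

*Proof.* Take a square $1234$. Join $1$ to $3$ by $k$ disjoint paths of length $\ell$, with $k$ odd, and do the same for $2$ and $4$. By gauge invariance we take $J=\xi$. Given the spins of the square, each path has one or no unsatisfied link at the optimum, according to the product of its couplings. For fixed $k$ and $p>0$, these products converge to independent fair signs as $\ell\to\infty$.

In this limit, with probability tending to one as $k\to\infty$, the sum of the signs in each bundle exceeds $4$ in absolute value. The ground state then follows both majorities: $s_3=\epsilon s_1$ and $s_4=\epsilon's_2$, with $\epsilon,\epsilon'$ independent fair signs. The square contributes the energy $-|y_1+y_2+y_3+y_4|$, where
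$$(y_1,y_2,y_3,y_4)=(\xi_{12},\ \epsilon\,\xi_{23},\ \epsilon\epsilon'\xi_{34},\ \epsilon'\xi_{41}).$$
On the complementary event, this description of the energy is wrong by a bounded amount. For four signs,
$$|y_1+y_2+y_3+y_4|=\tfrac32+\tfrac12\sum_{i<j}y_iy_j-\tfrac12y_1y_2y_3y_4 .$$
Each pair has mean zero, and the full product has mean $\theta^4$. Letting $\ell\to\infty$ and then $k\to\infty$,
$$e_{GS}(p_1)-e_{GS}(p_2)\to\tfrac12\big[(1-2p_1)^4-(1-2p_2)^4\big]>0 .$$
The first inequality of the statement holds because no link is unsatisfied at $p=0$, while a cycle is frustrated with positive probability at $p_2$. ∎

By continuity, on this network some $p<p_1$ has the same mean ground state energy as $p_2$.

## 6. Conclusion

Whether the noise of a binary knowledge network can be measured is decided, on every finite graph, by the number of loops in bond percolation on either side of $(1-2p)^2$. The same quantity bounds the optimal accuracy from above and below.

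Several questions remain. We do not know whether the lower bound of Theorem 1 holds at $\lambda=\theta^2$. The two sides of Theorem 2 can be far apart when $L_G$ grows quickly near that value. Our estimator requires partition functions, and we do not know whether a polynomial-time method reaches the same accuracy on all graphs. It would also be interesting to find the corresponding criterion for agents with more than two opinions.
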